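\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\title{The best rate that a finite-memory potential\\ can certify for conjugate gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\bb{{\bf b}}
\newcommand\e{{\bf e}}
\newcommand\p{{\bf p}}
\newcommand\rr{{\bf r}}
\newcommand\s{{\bf s}}
\newcommand\uu{{\bf u}}
\newcommand\vv{{\bf v}}
\newcommand\w{{\bf w}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\one{{\bf 1}}
\newcommand\R{{\mathbb{R}}}
\newcommand\eps{\epsilon}
\newcommand\cond{\mathop{\rm cond}}
\newcommand\tc{\tau^{\rm c}}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
On quadratics with condition number at most $\kappa$, the method of linear
conjugate gradients (CG) reduces the objective residual at the Chebyshev rate
$1-4/\sqrt\kappa+O(1/\kappa)$. Karimi and Vavasis found a potential, formed
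from two consecutive iterates and the minimizer, that bounds the residual and
decreases by the factor $1-1/\sqrt\kappa$ on every step.

This note determines how far such an analysis can be improved. We allow the
potential to be any function of the last $m\ge2$ iterates, the minimizer, and
the objective values at these points. For every $m$ and $\kappa>1$ we find the
exact best factor that it can guarantee on every step of CG, in exact
arithmetic and uniformly in the dimension. For $m=2$ the factor is
$(\sqrt\kappa-1)^2/(\kappa+1)$, which asymptotically doubles the known
exponent. For fixed $m$ and $\kappa\to\infty$ it is
$1-(2\sqrt2\cos(\pi/2m)+o(1))/\sqrt\kappa$. No finite $m$ yields the Chebyshev
rate, and any constant above $2\sqrt2$ requires $m=\Omega(\sqrt\kappa)$.

We also find the exact best factor when the potential may not use the
minimizer or the optimal value, so that it can be evaluated at run time. This
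factor is at least $1-4m/\kappa$. Hence a computable potential of a bounded
number of recent iterates cannot certify acceleration at all.
\end{abstract}

\section{Conjugate gradient and potentials}
\label{sec:intro}

Hestenes and Stiefel \cite{HS} devised the method of conjugate gradients (CG)
to minimize $f(\x)=\x^TA\x/2-\bb^T\x+\mbox{const}$, where $A$ is symmetric and
positive definite. Fix $0<\ell<L$ and let $\kappa=L/\ell$. By an
{\em admissible run} we mean the sequence $\x_0,\x_1,\ldots$ that CG produces
in exact arithmetic, in any dimension and from any starting point, when the
eigenvalues of $A$ lie in $[\ell,L]$. Once the minimizer $\x^*$ is reached, the
sequence stays there. Write $F_k=2(f(\x_k)-f(\x^*))$. The classical bound
\cite{Daniel} is
$$F_k\le 4\tau_\infty^kF_0,\qquad
\tau_\infty=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2
=1-\frac{4}{\sqrt\kappa}+O(1/\kappa).$$
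It is proved by comparing the whole run with the Chebyshev iteration, and it
does not describe the progress made on a single step.

Karimi and Vavasis \cite{KV16} gave a one-step analysis, based on the potential
\begin{equation}
\Psi_k=\Vert\w_k\Vert^2+F_k/\ell,\qquad \w_k=\x_k+\rho_k\s_k-\x^*,
\label{eq:Psi}
\end{equation}
where $\s_k=\x_k-\x_{k-1}$ and $\rho_k=F_k/(F_{k-1}-F_k)$. They proved that
$\Psi_{k+1}\le\Psi_k/(1+1/\sqrt\kappa)$ for $k\ge1$, and that a potential of
the same form serves for accelerated gradient. They also asked for a potential
that an algorithm could evaluate without knowing $\x^*$. In \cite{KV17} they
improved the factor to $1-1/\sqrt\kappa$ and constructed a computable potential
with this factor. The latter is updated recursively, so it depends on the
entire history of the run. Diakonikolas and Orecchia \cite{DO} obtained the
rate $1-1/\sqrt\kappa$ from a duality-gap argument combined with Krylov
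optimality. We know of no better published one-step factor for a potential of
CG formed from a few iterates, and of no lower bound.

There is related work on the limits of potentials and of short memory. For
methods with fixed coefficients, Taylor, Van Scoy and Lessard \cite{TVL} find
the best quadratic Lyapunov function by semidefinite programming. Kuruzov,
Dorofeev and Gasnikov \cite{KDG} show that subspace minimization over a window
of recent steps and gradients needs a window of length $\Omega(\sqrt\kappa)$ to
accelerate on general strongly convex functions. In their examples the
algorithm itself is slow. In our setting the algorithm is always fast, and the
limitation lies in what a few iterates can reveal about it.

Let $m\ge2$. An {\em $m$-point potential} is a sequence $\Phi_k$, $k\ge m-1$,
in which $\Phi_k$ is a real-valued function of the points
$\x_{k-m+1},\ldots,\x_k,\x^*$ and of the values of $f$ at these points. The
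function may depend on $k$, $\ell$, $L$ and the dimension, and it need not be
quadratic or even continuous. We call the potential {\em computable} if $\x^*$
and $f(\x^*)$ are not among its arguments. It {\em certifies the rate}
$\tau>0$ if there is a constant $C$ such that, on every admissible run,
\begin{equation}
\Phi_{m-1}\le CF_0,\qquad\mbox{and}\qquad
F_k\le\Phi_k,\quad \Phi_{k+1}\le\tau\Phi_k\quad\mbox{for all }k\ge m-1.
\label{eq:cert}
\end{equation}
For example, $\ell\Psi_k$ is a 2-point potential that certifies
$1-1/\sqrt\kappa$. Some limit on the history is needed for the question to have
content, since otherwise $4\tau_\infty^kF_0$ would qualify. (The additive
constant in $f$ keeps the origin from acting as an extra point with a known
value.)

The answer is expressed through a tridiagonal matrix. For $0<t<1$ put $q=t^2$
and $t'=t\sqrt{1-q}$, and let
\begin{equation}
T_m(t)=\begin{pmatrix}
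1-q&-t'\\
-t'&1+q&-t\\
&-t&\ddots&\ddots\\
&&\ddots&1+q&-t'\\
&&&-t'&1-q
\end{pmatrix}
\label{eq:T}
\end{equation}
have order $m+1$. Its first and last diagonal entries are $1-q$ and the others
are $1+q$. Its first and last superdiagonal entries are $-t'$ and the others
are $-t$. Let $T_m^{\rm c}(t)$ be its leading principal submatrix of order $m$,
and write $\cond$ for $\lambda_{\max}/\lambda_{\min}$.

\begin{theorem}
Let $m\ge2$ and $\kappa>1$. Each of the equations $\cond T_m(t)=\kappa$ and
$\cond T^{\rm c}_m(t)=\kappa$ has exactly one root in $(0,1)$. Let $\tau_m$ and
$\tc_m$, respectively, be the squares of these roots. Then some $m$-point
potential certifies the rate $\tau$ if and only if $\tau\ge\tau_m$, and some
computable $m$-point potential certifies $\tau$ if and only if $\tau\ge\tc_m$.
\label{thm:main}
\end{theorem}

\begin{theorem}
The rates in Theorem~\ref{thm:main} have the following properties.
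\begin{enumerate}
\item[(a)] $\tau_2=(\sqrt\kappa-1)^2/(\kappa+1)$ and
$\tc_2=(\kappa-1)^2/(\kappa+1)^2$.
\item[(b)] For all $m\ge2$ and $\kappa>1$,
$$1-\tau_m\le\frac{2\sqrt2}{\sqrt\kappa}+\frac{4(m-1)}{\kappa},\qquad
1-\tc_m\le\frac{4m}{\kappa}.$$
\item[(c)] For fixed $m$ and $\kappa\to\infty$,
$$1-\tau_m\sim\frac{2\sqrt2\cos(\pi/2m)}{\sqrt\kappa},\qquad
1-\tc_m\sim\frac{4m\cos^2(\pi/2m)}{\kappa}.$$
\item[(d)] For fixed $\kappa$, both rates are strictly greater than
$\tau_\infty$ and tend to $\tau_\infty$ as $m\to\infty$.
\item[(e)] If $\kappa\to\infty$ and $m/\sqrt\kappa\to\gamma\in(0,\infty)$, then
$\sqrt\kappa(1-\tau_m)\to4\cos\psi_4$ and $\sqrt\kappa(1-\tc_m)\to4\cos\psi_2$,
where $\psi_p$ is the root in $(0,\pi/2)$ of $2\gamma\sin\psi+p\psi=\pi$.
\end{enumerate}
\label{thm:values}
\end{theorem}

Thus the constant $1$ of \cite{KV16,KV17} can be raised to $2$ with no new
data. The optimal 2-point potential is a constant multiple of
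\begin{equation}
F_k\left(\frac{\Vert\w_k\Vert}{\Vert\s_k\Vert}\right)^{1/2}
\rho_k^{-(3-\tau_2)/4}.
\label{eq:two}
\end{equation}
Three iterates give the constant $\sqrt6$, and every bounded number gives less
than $2\sqrt2$, although the true constant is $4$. The lower bounds persist,
with $m+2$ in place of $m$, if the potential may also use the gradients at its
$m$ iterates. In particular, the long memory of the computable potential in
\cite{KV17} was unavoidable.

Section~\ref{sec:cg} collects the identities of CG that we need.
Section~\ref{sec:string} associates a small matrix with each stretch of a run,
and Section~\ref{sec:geom} identifies the extremal case. The two halves of
Theorem~\ref{thm:main} are proved in Sections~\ref{sec:lower}
and~\ref{sec:upper}, and Theorem~\ref{thm:values} is proved in
Section~\ref{sec:values}. Section~\ref{sec:disc} comments on the scope of the
results.

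\section{Conjugate gradient method}
\label{sec:cg}

We use the indexing of \cite{KV16}. Starting from $\p_1=\rr_0=\bb-A\x_0$, the
method computes
\begin{align*}
\alpha_{k+1}&:=\Vert\rr_k\Vert^2/(\p_{k+1}^TA\p_{k+1}), &
\x_{k+1}&:=\x_k+\alpha_{k+1}\p_{k+1},\\
\rr_{k+1}&:=\rr_k-\alpha_{k+1}A\p_{k+1}, &
\p_{k+2}&:=\rr_{k+1}+(\Vert\rr_{k+1}\Vert^2/\Vert\rr_k\Vert^2)\p_{k+1}.
\end{align*}
Let $\e_k=\x^*-\x_k$, so that $\rr_k=A\e_k=-\nabla f(\x_k)$ and
$F_k=\e_k^TA\e_k$. For the indices $j$ with $F_j>0$, to which all sums below are
restricted, define
$$h_j=F_j-F_{j+1},\quad \mu_j=\frac1{\Vert\rr_j\Vert^2},\quad
M_j=\sum_{i\le j}\mu_i,\quad W_j=\sum_{i\ge j}\mu_iF_i^2.$$

The following facts are from \cite[Sections 5--6]{HS}. The residuals are
mutually orthogonal, the steps $\s_j$ are mutually $A$-conjugate,
$1/\alpha_{j+1}\in[\ell,L]$, and
$$h_j=\alpha_{j+1}\Vert\rr_j\Vert^2=\s_{j+1}^TA\s_{j+1},\qquad
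\p_{j+1}=\Vert\rr_j\Vert^2\sum_{i\le j}\mu_i\rr_i.$$
Since $\e_k=\sum_{j\ge k}\s_{j+1}$, it follows that
\begin{equation}
\s_{j+1}=h_j\sum_{i\le j}\mu_i\rr_i,\qquad
\e_k=F_k\sum_{i<k}\mu_i\rr_i+\sum_{i\ge k}\mu_iF_i\rr_i.
\label{eq:expand}
\end{equation}
Hence $\Vert\w_k\Vert^2=W_k$ for $k\ge1$, and for $i\le j<k$,
\begin{equation}
\s_{i+1}^T\s_{j+1}=h_ih_jM_i,\qquad \s_{i+1}^T\e_k=h_iF_kM_i,\qquad
\Vert\e_k\Vert^2=F_k^2M_{k-1}+W_k.
\label{eq:gram}
\end{equation}

On an admissible run, each of $1/\mu_j$, $h_j$, $1/M_j$ and $W_j$ is within
constant factors of $F_j$:
\begin{equation}
\ell F_j\le\frac1{\mu_j}\le LF_j,\quad
\frac{F_j}{\kappa}\le h_j\le F_j,\quad
\frac1L\le h_jM_j\le\frac1\ell,\quad
\frac{F_j}{L}\le W_j\le\frac{F_j}{\ell}.
\label{eq:compar}
\end{equation}
The first and third are Rayleigh quotient bounds, the third because
$h_jM_j=\Vert\s_{j+1}\Vert^2/(\s_{j+1}^TA\s_{j+1})$. The second uses
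$\alpha_{j+1}\ge1/L$, and the fourth uses
$\mu_jF_j^2\le W_j\le\Vert\e_j\Vert^2$.

\section{A string for each window}
\label{sec:string}

A {\em string} consists of positive {\em masses} $\nu_0,\ldots,\nu_{n-1}$ and
positive {\em lengths} $g_0,\ldots,g_{n-1}$. Its matrix is $J=B^TB$, where $B$
is upper bidiagonal with
\begin{equation}
B_{jj}=(g_j\nu_j)^{-1/2},\qquad B_{j,j+1}=-(g_j\nu_{j+1})^{-1/2}.
\label{eq:B}
\end{equation}
Rows and columns are numbered from $0$. The inverse of $B$ is upper triangular,
with
\begin{equation}
(B^{-1})_{ij}=(\nu_ig_j)^{1/2}\qquad(i\le j).
\label{eq:Binv}
\end{equation}
These are the strings with beads of Stieltjes; see \cite{GK}.

First, {\em every string is realized by a run with $\mu_j=\nu_j$ and $h_j=g_j$
that terminates at step $n$}. This is known \cite{HS,Meurant}, and the
verification is short. Let $\one_j$ be the $j$th coordinate vector, and take
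$A=J$, $\x_0={\bf 0}$ and $\bb=\nu_0^{-1/2}\one_0$. The vector
$\z_j=g_j^{1/2}B^{-1}\one_j=g_j\sum_{i\le j}\nu_i^{1/2}\one_i$ satisfies
$$\z_j^TA\z_j=g_j,\qquad A\z_j=\nu_j^{-1/2}\one_j-\nu_{j+1}^{-1/2}\one_{j+1},$$
where the last term is absent for $j=n-1$. Induction on $j$ now gives
$\rr_j=\nu_j^{-1/2}\one_j$, $\p_{j+1}=\z_j/(g_j\nu_j)$,
$\alpha_{j+1}=g_j\nu_j$ and $\s_{j+1}=\z_j$.

In the other direction, a stretch of a long run determines a short string. We
treat the two parts of Theorem~\ref{thm:main} together, calling them the
{\em general case} and the {\em computable case}. In the general case,
$n=m+1$, $T=T_m(t)$, and the {\em window string} $S_k$ of a run has
\begin{equation}
\begin{array}{ll}
\mbox{masses}& M_k,\ \mu_{k+1},\ \ldots,\ \mu_{k+m-1},\ W_{k+m}/F_{k+m}^2,\\[2pt]
\mbox{lengths}& h_k,\ h_{k+1},\ \ldots,\ h_{k+m-1},\ F_{k+m}.
\end{array}
\label{eq:window}
\end{equation}
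In the computable case, $n=m$, $T=T_m^{\rm c}(t)$, and the last mass and the
last length are deleted. In either case $S_k$ is defined when its last length
is positive. We claim that on an admissible run,
\begin{equation}
\cond J(S_k)\le\kappa.
\label{eq:ritz}
\end{equation}

To see this, let $\z_0,\ldots,\z_{n-1}$ be the first $n$ vectors of the list
$\s_{k+1},\ldots,\s_{k+m},\e_{k+m}$, and let $\nu_j,g_j$ denote the masses and
lengths of $S_k$. The vectors $\z_j$ are $A$-conjugate with $\z_j^TA\z_j=g_j$.
By \eqref{eq:gram}, $\z_i^T\z_j=g_ig_j(\nu_0+\cdots+\nu_i)$ for $i\le j$. So
the matrix $Z$ with columns $g_j^{-1/2}\z_j$ satisfies $Z^TAZ=I$ and, by
\eqref{eq:Binv}, $Z^TZ=(BB^T)^{-1}$. Since
$\ell Z^TZ\preceq Z^TAZ\preceq LZ^TZ$, the eigenvalues of $BB^T$, which are
those of $J(S_k)$, lie in $[\ell,L]$.

\section{A geometric model}
\label{sec:geom}

Fix $t\in(0,1)$, and let $q=t^2$ and $\delta=1/(1-q)$. Consider the sequences
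\begin{equation}
\bar F_j=q^j,\quad \bar h_j=q^j/\delta,\quad \bar\mu_j=\delta q^{-j},\quad
\bar M_j=\delta^2q^{-j},\quad \bar W_j=\delta^2q^j.
\label{eq:model}
\end{equation}
They obey the same recurrences as the quantities of a run, namely,
\begin{equation}
M_{j+1}=M_j+\mu_{j+1},\qquad W_j=W_{j+1}+\mu_jF_j^2,\qquad F_j=F_{j+1}+h_j.
\label{eq:rec}
\end{equation}
For the barred quantities, the two terms on each right-hand side are the
fractions $q$ and $1-q$ of the left-hand side.

Let $\bar S_k$ be the string \eqref{eq:window} formed from the barred
quantities. In the general case, \eqref{eq:B} gives
\begin{align*}
B_{00}^2&=1-q, & B_{jj}^2&=1\quad(0<j<m), & B_{mm}^2&=(1-q)^2,\\
&& B_{j,j+1}^2&=q\quad(0\le j<m-1), & B_{m-1,m}^2&=q(1-q).
\end{align*}
In the computable case the last row and column are deleted. Multiplying out, we
find in both cases that
\begin{equation}
J(\bar S_k)=T\qquad\mbox{for every }k.
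\label{eq:JT}
\end{equation}

The function $t\mapsto\cond T$ is real analytic on $(0,1)$, because an
irreducible symmetric tridiagonal matrix has simple eigenvalues. It tends to
$1$ as $t\to0$, when $T\to I$. It tends to $\infty$ as $t\to1$, when $T$ tends
to a nonzero singular matrix. The next two sections prove the following
statements, in which ``potential'' means an $m$-point potential that is
computable in the computable case.
\begin{itemize}
\item[(L)] If $\cond T<\kappa$, then no potential certifies a rate $\tau<q$.
\item[(U)] If $\cond T=\kappa$, then some potential certifies the rate $q$.
\end{itemize}

These imply Theorem~\ref{thm:main}. Suppose that $\cond T$ is smaller at $t_1$
than at $t_2$. Taking for $\kappa$ the value at $t_2$, we get $t_1\le t_2$ from
(L) and (U). So $\cond T$ is nondecreasing in $t$. Being analytic and
nonconstant, it is strictly increasing. Hence the root is unique, (U) applies
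at the root, and (L) applies to every smaller $t$.

\section{Analysis of the lower bound}
\label{sec:lower}

In this section we prove (L). We construct one admissible run for each step, in
such a way that the potential cannot notice when one run is exchanged for the
next. Multiplying $f$ by a positive constant does not change the iterates, so
only the ratio $L/\ell$ matters. Since $\cond T<\kappa$, we may therefore assume
that the eigenvalues of $T$ lie in the open interval $(\ell,L)$.

The run that realizes $\bar S_k$ displays the desired window at steps
$0,\ldots,m$. Since $\Phi_k$ may depend on $k$, we must move this window to
steps $k,\ldots,k+m$. Fix $\lambda\in(\ell,L)$. Given a string with matrix $J$
and a small $\eps>0$, form the longer string with
\begin{equation}
\mbox{masses }\ \eps,\ \nu_0-\eps,\ \nu_1,\ \ldots\qquad
\mbox{and lengths }\ 1/(\lambda\eps),\ g_0,\ g_1,\ \ldots.
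\label{eq:pad}
\end{equation}
The partial sums of the old masses reappear one index later. The $(0,0)$,
$(0,1)$ and $(1,1)$ entries of the new matrix are
$$\lambda,\qquad -\lambda\sqrt{\frac{\eps}{\nu_0-\eps}},\qquad
\frac{\lambda\eps+1/g_0}{\nu_0-\eps},$$
so the new matrix tends to ${\rm diag}(\lambda,J)$ as $\eps\to0$. If the
eigenvalues of $J$ lie in $(\ell,L)$, the same holds for the new matrix when
$\eps$ is small enough.

Fix $N\ge1$. For $k=0,\ldots,N$, apply \eqref{eq:pad} $k$ times to $\bar S_k$,
and let $R_k$ be the run that realizes the result. It is admissible by
\eqref{eq:JT}, and its window string $S_k$ equals $\bar S_k$. By appending a
block $\ell I$ to $A$ and zeros to $\bb$ and $\x_0$, we place all these runs in
$\R^{N+m+1}$.

Now let $1\le k\le N$, and compare the points $\x_k,\ldots,\x_{k+m-1}$ of
$R_{k-1}$ with the corresponding points of $R_k$. On both runs,
$$h_j=\bar h_j,\qquad M_j=\bar M_j\qquad(k\le j\le k+m-2).$$
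In the general case we also have, on both runs,
$$F_{k+m-1}=\bar F_{k+m-1},\qquad W_{k+m-1}=\bar W_{k+m-1}.$$
For $R_{k-1}$ these two equations are read from \eqref{eq:window}, and for
$R_k$ they follow from \eqref{eq:window} and \eqref{eq:rec}.

By \eqref{eq:gram}, the vectors $\s_{k+1},\ldots,\s_{k+m-1}$, together with
$\e_{k+m-1}$ in the general case, have the same Gram matrix on the two runs. So
the points on which $\Phi_{k+m-1}$ depends form congruent configurations. The
differences of the objective values at these points also agree. Conjugate
gradient commutes with rigid motions and is unaffected by adding a constant to
$f$. We may thus modify $R_1,\ldots,R_N$ in turn so that all the arguments of
$\Phi_{k+m-1}$ are identical on $R_{k-1}$ and $R_k$.

Suppose that \eqref{eq:cert} holds, and let $\phi_k$ be the value of
$\Phi_{k+m-1}$ on $R_k$. Then $\phi_k$ is also its value on $R_{k-1}$, whence
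$\phi_k\le\tau\phi_{k-1}$. Therefore
\begin{align*}
(1-q)q^{N+m-1}&\le\phi_N
&&\mbox{(since $F_{N+m-1}\ge\bar h_{N+m-1}$ on $R_N$)}\\
&\le\tau^N\phi_0\\
&\le C\tau^N &&\mbox{(since $F_0\le1$ on $R_0$).}
\end{align*}
Letting $N\to\infty$ gives $\tau\ge q$, which proves (L).

Finally, consider a potential that also uses the gradients at its $m$ iterates.
For $j\ge1$, if $h_j=0$ then $\rr_j={\bf 0}$. Otherwise \eqref{eq:expand} gives
$$\rr_j=\y/\Vert\y\Vert^2,\qquad\mbox{where}\quad
\y=\mu_j\rr_j=\s_{j+1}/h_j-\s_j/h_{j-1}.$$
So $\rr_j$ is a function of $\x_{j-1},\x_j,\x_{j+1}$ and the values of $f$
there. The delayed sequence $\Phi'_k=\Phi_{k-1}$, $k\ge m+1$, is then an
$(m+2)$-point potential, and it certifies the same rate because
$F_k\le F_{k-1}$. This rate is consequently at least $\tau_{m+2}$, and at least
$\tc_{m+2}$ if the potential is computable.

\section{A potential that attains the bound}
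\label{sec:upper}

In this section we prove (U), so we assume that $\cond T=\kappa$. The plan is to
replace \eqref{eq:ritz} and \eqref{eq:rec} by linear inequalities in logarithmic
variables, all of which are tight for the geometric model. A nonnegative
combination of these inequalities will telescope.

Regard
$$\chi=\log\cond J=2\log\Vert\,|B|\,\Vert+2\log\Vert B^{-1}\Vert$$
as a function of the $2n$ variables $\log\nu_i$ and $\log g_i$. Here $|B|$ is
the entrywise absolute value, which differs from $B$ only by sign changes of
rows and columns. The function $\chi$ is convex, by an argument that goes back
to Kingman \cite{Kingman}. Indeed, let $X$ be $|B|$ or $B^{-1}$. By
\eqref{eq:B} and \eqref{eq:Binv}, each nonzero entry of $X$ is the exponential
of a linear function of the variables. Hence $\log(\y^TX\z)$ is convex for fixed
positive unit vectors $\y,\z$, and $\log\Vert X\Vert$ is the supremum of these
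functions.

Let $\uu$ and $\vv$ be unit eigenvectors of $T$ for $\lambda_{\min}$ and
$\lambda_{\max}$. These eigenvalues are simple. Differentiating \eqref{eq:B}
shows that at $\bar S_k$, for every $k$,
\begin{equation}
a_i:=\frac{\partial\chi}{\partial\log\nu_i}=u_i^2-v_i^2,\qquad
c_i:=\frac{\partial\chi}{\partial\log g_i}
=\frac{(B\uu)_i^2}{\lambda_{\min}}-\frac{(B\vv)_i^2}{\lambda_{\max}}.
\label{eq:ac}
\end{equation}
In particular, $\sum_ia_i=\sum_ic_i=0$. In the computable case we set
$a_m=c_m=0$, and terms with these coefficients are understood to be absent. Let
$a_i^+=\sum_{j>i}a_j$ and $c_i^+=\sum_{j>i}c_j$. We need two facts about signs:
\begin{gather}
a_0\ge0,\qquad a_m\ge0,\qquad c_m\ge0,\label{eq:sign1}\\
c_i^+-a_i^+>0\qquad(0\le i\le n-2).\label{eq:sign2}
\end{gather}

For \eqref{eq:sign1}, write $T=(1+q)I-G-2qE$. Here $G$ has zero diagonal, and
$E$ is the diagonal matrix with a $1$ wherever the diagonal of $T$ has $1-q$
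and with zeros elsewhere. Let $\tilde v_i=(-1)^iv_i$. Among unit vectors, $\uu$
maximizes the quadratic form of $G+2qE$, and $\tilde\vv$ maximizes that of
$G-2qE$. Thus
$$\uu^T(G+2qE)\uu\ge\tilde\vv^T(G+2qE)\tilde\vv,\qquad
\tilde\vv^T(G-2qE)\tilde\vv\ge\uu^T(G-2qE)\uu.$$
Adding these gives $\uu^TE\uu\ge\vv^TE\vv$, that is, $a_0+a_m\ge0$. This
settles the computable case. In the general case, $T$ is invariant under
reversal of the indices, so $a_0=a_m\ge0$. It follows that
$c_m=B_{mm}^2(u_m^2/\lambda_{\min}-v_m^2/\lambda_{\max})\ge0$.

For \eqref{eq:sign2}, multiply $g_j$ by $e^\sigma$ and $\nu_j$ by $e^{-\sigma}$
for all $j>i$. The derivative of $\chi$ at $\sigma=0$ is $c_i^+-a_i^+$. By
\eqref{eq:Binv}, every entry of $B^{-1}$ is nondecreasing in $\sigma$, and hence
so is $\Vert B^{-1}\Vert$. In $|B|$ only the $(i,i+1)$ entry changes, and it is
multiplied by $e^{\sigma/2}$. The leading singular vectors of $|B|$ are positive
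by the Perron--Frobenius theorem, so $\Vert\,|B|\,\Vert$ has a positive
derivative. This proves \eqref{eq:sign2}.

We can now define the logarithm of the potential, up to normalization:
\begin{equation}
\begin{split}
\Lambda_k={}&-\delta a_0\log M_k+\sum_{i=1}^{m-2}a_i^+\log\mu_{k+i}
+\sum_{i=0}^{m-2}c_i^+\log h_{k+i}\\
&+\delta a_m\log W_{k+m-1}+(\delta c_m-2a_m)\log F_{k+m-1}.
\end{split}
\label{eq:Lambda}
\end{equation}
This is defined when $F_{k+m-1}>0$ in the general case, and when $h_{k+m-2}>0$
in the computable case.

The quantity $\Lambda_k$ depends only on the data available to $\Phi_{k+m-1}$.
For $k\le j\le k+m-2$ we have $h_j=2(f(\x_j)-f(\x_{j+1}))$ and
$M_j=\Vert\s_{j+1}\Vert^2/h_j^2$, and the $\mu$'s in \eqref{eq:Lambda} are
differences of these $M_j$. In the general case, $W_{k+m-1}$ is given by the
last formula in \eqref{eq:gram}. In the computable case the second line of
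\eqref{eq:Lambda} is absent, so $\x^*$ and $f(\x^*)$ are not used.

By \eqref{eq:compar},
\begin{equation}
\Lambda_k=\sum_{i=0}^{m-1}d_i\log F_{k+i}+O(1),
\label{eq:degree}
\end{equation}
where the $O(1)$ term is bounded in terms of $m,\ell,L$ alone, and
\begin{align*}
d_0&=\delta a_0+c_0^+=(c_0^+-a_0^+)+(\delta-1)a_0,\\
d_i&=c_i^+-a_i^+\qquad(1\le i\le m-2),\\
d_{m-1}&=\delta a_m+\delta c_m-2a_m=(c_{m-1}^+-a_{m-1}^+)+(\delta-1)(a_m+c_m).
\end{align*}
By \eqref{eq:sign1} and \eqref{eq:sign2}, all $d_i$ are nonnegative and
$d_0>0$. (In the computable case, $d_{m-1}=0$.) Let $d=\sum_id_i$, and put
\begin{equation}
\Phi_{k+m-1}=K\exp(\Lambda_k/d)
\label{eq:Phi}
\end{equation}
for a constant $K$. When $\Lambda_k$ is undefined, we have $F_{k+m-1}=0$, and we
put $\Phi_{k+m-1}=0$. Since $F_j$ is nonincreasing in $j$, \eqref{eq:degree}
shows that for suitable $K$ and $C$,
$$F_{k+m-1}\le\Phi_{k+m-1}\le CF_k.$$

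It remains to prove that $\Phi_{k+m}\le q\Phi_{k+m-1}$. We may assume that
$\Lambda_{k+1}$ is defined, and then so are $\Lambda_k$ and $S_k$. Let a hat
denote the logarithm of the ratio of a quantity to its value in
\eqref{eq:model}; for example, $\hat F_j=\log(F_j/\bar F_j)$. Write $j=k+m-1$.
By \eqref{eq:ritz} and \eqref{eq:JT}, $\chi(S_k)\le\log\kappa=\chi(\bar S_k)$.
The convexity of $\chi$ therefore gives
\begin{equation}
0\ge a_0\hat M_k+\sum_{i=1}^{m-1}a_i\hat\mu_{k+i}
+\sum_{i=0}^{m-1}c_i\hat h_{k+i}
+a_m(\hat W_{j+1}-2\hat F_{j+1})+c_m\hat F_{j+1}.
\label{eq:tangent}
\end{equation}

Next, divide the first recurrence in \eqref{eq:rec} by its barred left-hand
side. This gives $e^{\hat M_{k+1}}=qe^{\hat M_k}+(1-q)e^{\hat\mu_{k+1}}$, and so
$\hat M_{k+1}\ge q\hat M_k+(1-q)\hat\mu_{k+1}$ by the arithmetic-geometric mean
inequality. Treating the other two recurrences in the same way and rearranging,
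we obtain
\begin{align}
\hat M_k&\ge\hat\mu_{k+1}-\delta(\hat M_{k+1}-\hat M_k),\label{eq:amM}\\
\hat W_{j+1}&\ge\hat\mu_j+2\hat F_j+\delta(\hat W_{j+1}-\hat W_j),\label{eq:amW}\\
\hat F_{j+1}&\ge\hat h_j+\delta(\hat F_{j+1}-\hat F_j).\label{eq:amF}
\end{align}
The last two are needed only in the general case. By \eqref{eq:sign1}, we may
substitute \eqref{eq:amM}--\eqref{eq:amF}, with multipliers $a_0$, $a_m$ and
$c_m$, into \eqref{eq:tangent}:
\begin{align*}
0\ge{}&\Big(a_0\hat\mu_{k+1}+\sum_{i=1}^{m-1}a_i\hat\mu_{k+i}+a_m\hat\mu_j\Big)
+\Big(\sum_{i=0}^{m-1}c_i\hat h_{k+i}+c_m\hat h_j\Big)\\
&-\delta a_0(\hat M_{k+1}-\hat M_k)+\delta a_m(\hat W_{j+1}-\hat W_j)
+(\delta c_m-2a_m)(\hat F_{j+1}-\hat F_j).
\end{align*}
Because $\sum a_i=\sum c_i=0$, summation by parts turns the two large
parentheses into
$$\sum_{i=1}^{m-2}a_i^+(\hat\mu_{k+i+1}-\hat\mu_{k+i})\qquad\mbox{and}\qquad
\sum_{i=0}^{m-2}c_i^+(\hat h_{k+i+1}-\hat h_{k+i}).$$
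Let $\bar\Lambda_k$ be \eqref{eq:Lambda} evaluated on the barred quantities. We
have shown that
\begin{align*}
\Lambda_{k+1}-\Lambda_k&\le\bar\Lambda_{k+1}-\bar\Lambda_k\\
&=d\log q&&\mbox{(by \eqref{eq:model}).}
\end{align*}
By \eqref{eq:Phi}, this is the inequality $\Phi_{k+m}\le q\Phi_{k+m-1}$. Thus
(U) holds, and the proof of Theorem~\ref{thm:main} is complete.

\section{Evaluation of the rates}
\label{sec:values}

We now prove Theorem~\ref{thm:values}. Throughout, $t$ is the root of
$\cond T=\kappa$, so that $q$ is $\tau_m$ or $\tc_m$.

{\em Part (a).} The eigenvalues of $T_2(t)$ are $1-q$ and $1\pm\omega$, where
$\omega=t\sqrt{2-q}>q$. Hence $\omega=(\kappa-1)/(\kappa+1)$ and
$1-q=\sqrt{1-\omega^2}=2\sqrt\kappa/(\kappa+1)$, which is the formula for
$\tau_2$. The eigenvalues of $T_2^{\rm c}(t)$ are $1\pm t$, which gives $\tc_2$.

The potentials can also be written out. For $T_2$ we have
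$u_0^2=u_2^2=(1+q/\omega)/4$ and $v_0^2=v_2^2=(1-q/\omega)/4$. Using
$(B\uu)_0=\lambda_{\min}u_0/B_{00}$ and its analogue for $\vv$ in
\eqref{eq:ac}, we get
$$a_0=a_2=q/(2\omega),\qquad c_0=-a_0,\qquad c_2=(3-q)a_0.$$
So $\Phi_k$ is a multiple of
$(W_kF_k^{1+q}h_{k-1}^{1-q}/M_{k-1})^{1/4}$, which equals \eqref{eq:two}. For
$T_2^{\rm c}$ we have $u_0^2=(1+t)/2$ and $v_0^2=(1-t)/2$, so $c_0=0$. Then
$\Phi_{k+1}$ is a multiple of $1/M_k=\Vert\rr_k\Vert^4/\Vert\p_{k+1}\Vert^2$.
Up to the factor $1/\ell$, this is the error bound of Meurant and Tich\'y
\cite[Theorem 1]{MT}, which is thus optimal among computable 2-point
potentials.

{\em Part (b).} Gershgorin's theorem gives $\lambda_{\max}\le(1+t)^2<4$. By
\eqref{eq:Binv},
$$1/\lambda_{\min}\le\Vert B^{-1}\Vert_F^2=\sum_jg_j(\nu_0+\cdots+\nu_j).$$
For $\bar S_0$, each term with $j<m$ equals $\delta$, and the term with $j=m$
equals $(1+q)\delta^2=2\delta^2-\delta$. Thus $\kappa\le4m\delta$ in the
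computable case, and $\kappa\le4(m-1)\delta+8\delta^2$ in the general case.
Solving these inequalities for $1/\delta=1-q$ gives (b).

{\em Part (c).} The principal submatrix of $T$ with indices $1,\ldots,m-1$ is
Toeplitz, and its extreme eigenvalues are
\begin{equation}
1+q\pm2t\cos(\pi/m).
\label{eq:block}
\end{equation}
As $\kappa\to\infty$ we have $t\to1$, and the entries of $T$ outside this
submatrix tend to zero. So $\lambda_{\max}\to4\cos^2(\pi/2m)$. In the general
case, \eqref{eq:Binv} shows that $B^{-1}/\delta$ tends to the matrix with ones
in positions $(0,m)$ and $(m,m)$ and zeros elsewhere. Hence
$1/\lambda_{\min}\sim2\delta^2$. In the computable case, $B^{-1}/\sqrt\delta$
tends to the matrix with ones in its first row and zeros elsewhere. Hence
$1/\lambda_{\min}\sim m\delta$. Substituting into
$\kappa=\lambda_{\max}/\lambda_{\min}$ gives (c).

{\em Parts (d) and (e).} For these we compute $\lambda_{\min}$ exactly. For
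$0\le\theta\le\pi$, define $\lambda>0$ and $\psi\in[0,\pi/2)$ by
\begin{equation}
1-te^{-{\rm i}\theta}=\sqrt\lambda\,e^{{\rm i}\psi},\qquad\mbox{so that}\quad
\lambda=1+q-2t\cos\theta.
\label{eq:polar}
\end{equation}
Let $p=4$ in the general case and $p=2$ in the computable case. By the
intermediate value theorem, there is a $\theta\in(0,\pi/m)$ with
\begin{equation}
(m+p/2)\theta+p\psi=\pi.
\label{eq:phase}
\end{equation}
The numbers $z_j=\sin((j+1)\theta+2\psi)$ satisfy
$(1+q-\lambda)z_j=t(z_{j-1}+z_{j+1})$. They also satisfy
$$z_{-1}-2tz_0+qz_1={\rm Im}\left[e^{2{\rm i}\psi}(1-te^{{\rm i}\theta})^2\right]=0.$$
Eliminating $z_{-1}=2z_0\cos\theta-z_1$ yields
$(1-q-\lambda)z_0=t(1-q)z_1$. By \eqref{eq:phase}, $z_{m-j}=z_j$ in the general
case and $z_m=0$ in the computable case. These relations say that the first $n$
entries of
$$(\sqrt\delta\,z_0,\ z_1,\ \ldots,\ z_{m-1},\ \sqrt\delta\,z_m)$$
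form an eigenvector of $T$ with eigenvalue $\lambda$. This eigenvector is
positive by \eqref{eq:phase}, and the off-diagonal entries of $T$ are
nonpositive. Therefore $\lambda=\lambda_{\min}$.

In particular $\lambda_{\min}>(1-t)^2$, so $\kappa<(1+t)^2/(1-t)^2$, that is,
$q>\tau_\infty$. On the other hand, \eqref{eq:block} and interlacing give
$$\frac{2t}{1+t^2}\cos\frac\pi m\le\frac{\kappa-1}{\kappa+1}
=\frac{2\sqrt{\tau_\infty}}{1+\tau_\infty}.$$
Hence $q\to\tau_\infty$ as $m\to\infty$, which proves (d).

Under the hypotheses of (e), we have $t\to1$ by (b). Then $\lambda_{\max}\to4$
by \eqref{eq:block} and the Gershgorin bound, and so $\sqrt{\kappa\lambda}\to2$.
Also, $\theta=O(1/\sqrt\kappa)$. The imaginary part of \eqref{eq:polar} is
$t\sin\theta=\sqrt\lambda\sin\psi$, which shows that
$m\theta=2\gamma\sin\psi+o(1)$. Thus \eqref{eq:phase} becomes
$2\gamma\sin\psi+p\psi=\pi+o(1)$, and $\psi\to\psi_p$. The real part of
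\eqref{eq:polar} gives
$$\sqrt\kappa(1-t)=\sqrt{\kappa\lambda}\cos\psi-\sqrt\kappa\,t(1-\cos\theta)
\to2\cos\psi_p.$$
Multiplying by $1+t$ proves (e).

\section{Discussion}
\label{sec:disc}

The gain from $1$ to $2$ in the constant requires a new potential, because the
analysis of \eqref{eq:Psi} in \cite{KV16,KV17} is already sharp to first order.
Take $A={\rm diag}(1,\kappa)$, and choose $\x_0$ with $F_0=1$ and
$\Vert\rr_0\Vert^2=\sqrt\kappa$. Let $\zeta=\kappa-\sqrt\kappa+1$. From
$A^2=(\kappa+1)A-\kappa I$ we get $W_0=\Vert\e_0\Vert^2=\zeta/\kappa$ and
$\rr_0^TA\rr_0=\sqrt\kappa\,\zeta$. Hence
$$W_1/W_0=F_1/F_0=1-\sqrt\kappa/\zeta=1-1/\sqrt\kappa+O(1/\kappa).$$
After the spectrum is shrunk slightly, the construction \eqref{eq:pad}
reproduces these ratios, as closely as desired, at any later step. So changing
the weights of the two terms of $\Psi_k$ does not help either.

Our lower bounds apply to any $m$-point potential that is shared by CG and
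another method, since it must in particular work for CG. We do not claim that
the potentials of Section~\ref{sec:upper} decrease for accelerated gradient.
Their analysis uses the orthogonality relations of CG.

The barrier at $2\sqrt2$ is a property of CG and is not built into
\eqref{eq:cert}. Consider the heavy-ball method \cite{Polyak} on the same
quadratics, started with $\x_1=\x_0$, with momentum $\beta\in(\tau_\infty,1)$
and step size $2(1+\beta)/(L+\ell)$. Its errors satisfy
$\e_{k+1}=H\e_k-\beta\e_{k-1}$, where $H$ is symmetric and
$\Vert H\Vert\le(1+\beta)(\kappa-1)/(\kappa+1)<2\sqrt\beta$. The usual invariant
of a three-term recurrence,
$$Q_k=\Vert\e_k\Vert^2-\e_{k+1}^T\e_{k-1}
=\Vert\e_k\Vert^2-\e_k^TH\e_{k-1}+\beta\Vert\e_{k-1}\Vert^2,$$
is a uniformly positive definite form in $(\e_{k-1},\e_k)$ and satisfies
$Q_{k+1}=\beta Q_k$. So for heavy ball, three iterates certify any rate above
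$\tau_\infty$, although its objective values are never better than those of CG.
The difference is that CG chooses its coefficients from the data. By
Section~\ref{sec:lower}, the geometric model converges more slowly than the
Chebyshev rate, and yet each short stretch of it occurs in an admissible run.

In the computable case, the matrix $(BB^T)^{-1}$ for $\bar S_k$ is $\delta$
times the Kac--Murdock--Szeg\H{o} matrix $(t^{|i-j|})$ of order $m$ \cite{KMS}.
Thus $\sqrt{\tc_m}$ is the parameter for which that matrix has condition number
$\kappa$, and \eqref{eq:phase} with $p=2$ is a form of its classical eigenvalue
equation. For run-time monitoring, Theorem~\ref{thm:values}(b) means that a
computable error bound that is guaranteed to decrease at an accelerated rate on
every step must depend on iterates that are $\Omega(\sqrt\kappa)$ steps old. It
may do so through a recursively updated scalar, as in \cite{KV17}.

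For potentials that use gradients as well as iterates and objective values, we
have shown only that the best rate lies between $\tau_{m+2}$ and $\tau_m$, or
between $\tc_{m+2}$ and $\tc_m$ in the computable case. Its exact value is left
open.

\end{document}
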